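# What a Slippage Limit Guarantees: A Square-Root Law for Routing MEV

Claude

*Autonomous unpublished manuscript*

## Abstract

A slippage limit $\eta$ caps the fraction of a trade that a sandwich attacker can take on a given route. It does not cap what attacks cost users, because users respond by changing routes. We determine this cost in the selfish routing model of Kulkarni, Diamandis and Chitra, where infinitesimal users trade one token pair across a network of constant function market makers with no arbitrage cycle. Let $\omega$ be the users' equilibrium output under attack and $m$ the attackers' take, both relative to the equilibrium output without attacks. We prove that $\omega+m-1\le\ln(\omega/(1-\eta))$ for every such network and all concave exchange functions. Every pair $(\omega,m)$ satisfying the inequality strictly occurs in some network. The extreme loss and the extreme gain are therefore both $\sqrt{2\eta}+O(\eta)$: a limit of 0.5% can cost users about 9.7%, or earn them about 10.3%. If all pools are fee-free constant product or constant sum pools with consistent prices, then attacks never help, and the worst-case loss is exactly the square of the general one. The inequality extends, on average, to trades that share an input token or share an output token. For two unrelated token pairs no bound holds.

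## 1 Introduction

A user who trades on a constant function market maker (CFMM) submits a slippage limit $\eta$ with the order. The trade reverts if it returns less than $1-\eta$ times the quoted amount. A sandwich attacker trades before and after the user and pushes the execution down to this limit. Sandwiches are a major source of maximal extractable value (MEV), and the limit is the user's standard protection against them.

On a single pool, the protection is easy to describe: the user loses at most a fraction $\eta$. On a network of pools, some routes are attacked more than others. Order flow leaves those routes and congests the rest, which changes the quotes themselves. A slippage limit says nothing explicit about this second effect.

**Prior work on routing MEV.** Sandwich attacks on one pool are well studied, as is the choice of a limit to deter them [HW22]. Optimal routing across CFMMs is a convex problem [ACEB22, DRCA23]. Pro-rata sharing of one pool is analyzed as a game in [JDE+23].

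Our starting point is the work of Kulkarni, Diamandis and Chitra [KDC22], who introduced selfish routing on CFMM networks. They study the price of anarchy, which compares selfish and optimal routing when both are under attack. They also give a numerical example in which an attacker *raises* the equilibrium output, an "inverse Braess's paradox". They do not bound how far attacks can move that output.

**Prior work on perturbed equilibria.** In traffic networks, the analogous problem compares a Wardrop equilibrium with a tolled or $\epsilon$-approximate one [CDR06, KS16, KS17]. For arbitrary monotone latencies, Kleer and Schäfer [KS17] show that the cost ratio is unbounded once the network has order $1/\epsilon$ vertices.

The closest result to ours is due to Cheng and Jiang [CJ26]. For polynomial latencies of degree $d$ and any number of populations, they prove tight bounds of $\sqrt{d\epsilon}+O_d(\epsilon)$ on the relative change in either direction. Like them, we evaluate one equilibrium at the rates produced by the other.

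Their theorems do not apply here, since the load on a pool depends on the exchange rates upstream of it. The answers also differ. Our bound needs no analogue of the degree $d$, and it fails with two populations.

**Main Results.** We ask two questions:

- How much can attacks that respect a slippage limit $\eta$ lower or raise the users' equilibrium output?
- Which properties of a network make the effect of order $\eta$, as it is on one pool?

For $\eta\in(0,1)$, define $\delta_-\in(0,1)$ and $\delta_+>0$ by
$$(1-\delta_-)e^{\delta_-}=(1+\delta_+)e^{-\delta_+}=1-\eta .$$
The numbers $1\pm\delta_\pm$ are the two real values of $-\mathcal W(-(1-\eta)/e)$, where $\mathcal W$ is Lambert's function. For small $\eta$, we have $\delta_\pm=\sqrt{2\eta}\pm\frac23\eta+O(\eta^{3/2})$.

We answer the first question in §3 and the second in §4 and §5. The table summarizes the answers for networks with no arbitrage cycle. Here $\omega$ is the ratio of the output with attacks to the output without them.

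| Setting | Result | Change at $\eta=0.5\%$ |
|---|---|---|
| One pair, any concave pools | $1-\delta_-<\omega<1+\delta_+$, sharp | $-9.7\%$ to $+10.3\%$ |
| One pair, consistently priced fee-free constant product or constant sum pools | $1-\delta_-^2\le\omega\le1$, sharp | $-0.94\%$ to $0$ |
| One pair, series-parallel network | $\omega\ge1-\eta$ | at worst $-0.5\%$ |
| Two unrelated pairs | no bound | arbitrary |

The first two rows are sharp on the same family of graphs, which we build by cutting an interval into pieces in two different ways.

## 2 Sandwich Attacks on Networks

**Networks.** A CFMM network is a finite directed multigraph whose vertices are tokens and whose edges are pools. A pool that trades in both directions is modeled as two separate edges. Users exchange $\Delta>0$ units of token $A$ for token $B$. A *route* is a simple directed path from $A$ to $B$, and we discard pools that lie on no route.

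Pool $e$ has a concave, nondecreasing forward exchange function $G_e$, with $G_e(0)=0$ and $G_e(y)>0$ for $y>0$. Its *rate* $r_e(y)=G_e(y)/y$ is nonincreasing. The limit $r_e(0)$, which may be infinite, is its *spot rate*.

Throughout, we assume that there is *no arbitrage cycle*: the product of the spot rates around each directed cycle is at most $1$. Acyclic networks, including the examples in [KDC22], satisfy this automatically.

**Attacks.** Consider an attacker on one fee-free pool who makes the user's limit tight and then recovers the input tokens spent. The user receives $(1-\eta)G(\Delta)$ and the attacker keeps $\eta G(\Delta)$. We therefore describe an attack by what it withholds.

**Definition 1.** An *$\eta$-attack* is a collection of factors $\theta_{p,e}\in(0,1]$, one for each route $p$ and pool $e\in p$, such that $\prod_{e\in p}\theta_{p,e}\ge1-\eta$ for every $p$. Users of $p$ keep the fraction $\theta_{p,e}$ of what they receive from $e$. The attack is *pool-level* if $\theta_{p,e}=\theta_e$ does not depend on $p$.

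The examples in [KDC22] are pool-level attacks. Their general model, with one limit per route, corresponds to withholding only at the last pool of each route. Our bounds cover both. They also allow the factors to depend on the flow, since only the values at equilibrium are used.

**Selfish routing.** An *execution* consists of a splitting $\alpha_p\ge0$ of $\Delta$ among the routes, together with pool inputs $y_e$. Each pool shares its output $z_e=G_e(y_e)$ pro rata. The tokens on route $p$ are thus multiplied by $\theta_{p,e}r_e(y_e)$ at each pool $e\in p$, and $y_e$ must equal the total arriving at $e$.

The *quoted rate* of $p$ is $\prod_{e\in p}r_e(y_e)$, and its *net rate* is $\prod_{e\in p}\theta_{p,e}r_e(y_e)$. An execution is an *equilibrium* if every used route has the largest net rate. In particular, all rates are finite at an equilibrium. We call an equilibrium *clean* if there is no attack.

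On an acyclic network with finite spot rates and fixed factors, net rates are continuous in $\alpha$, so equilibria exist by the usual fixed point argument. Our bounds apply to any equilibria that exist.

**Outcomes.** Fix a clean equilibrium with output $W$. Let $\pi_v$ be the best rate, in that equilibrium, along a directed path from $v$ to $B$. For an equilibrium under attack, let $W^{\rm sand}$ be the users' output, and let $M$ be the value of the withheld tokens at the prices $\pi$. The *outcome* is
$$\omega=W^{\rm sand}/W,\qquad m=M/W .$$

**Three elementary facts.** First, take any execution with user output $w$, and any prices $P_v\ge0$. Telescoping along each route gives
$$\sum_{e=(u,v)}\big(P_vz_e-P_uy_e\big)=P_Bw-P_A\Delta+(\text{value of the withheld tokens at prices }P).\tag{1}$$

Second, let $\Delta=1$, fix a pool-level attack, and let $f$ be the edge flow of a splitting. Suppose that there are numbers $h_v>0$, with $h_A=1$, such that
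$$\theta_e\,r_e(f_eh_u)=h_v/h_u\qquad\text{for every pool }e=(u,v).\tag{2}$$
Then the inputs $y_e=f_eh_u$ form an execution in which every route has net rate $h_B$. This is an equilibrium with output $h_B$.

Third, the constant product pool with reserves $(R,R+x)$ has
$$G_{x,R}(y)=\frac{(R+x)\,y}{R+y}.$$
It has rate $1$ at input $x$, and its spot rate is $1+x/R$. For $x,y>0$, as $R$ runs over $(0,\infty)$, the value $G_{x,R}(y)$ takes every value strictly between $x$ and $y$.

## 3 Routing MEV in General Networks

We begin with an example in which three-hop routes already produce an effect of order $\sqrt\eta$. We then give the general result.

### 3.1 The CFMM Ladder Example

**The network.** The graph is the generalized Braess graph of [Rou06], which [KS17, CJ26] also use. Its tokens are $A=U_0$, $U_1,\dots,U_k$, $V_1,\dots,V_k$ and $B=V_{k+1}$. Its pools are of three kinds:

- *side pools* $A\to U_i$ and $V_i\to B$, for $1\le i\le k$;
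- *straight rungs* $U_i\to V_i$, for $1\le i\le k$;
- *slanted rungs* $U_i\to V_{i+1}$, for $0\le i\le k$.

Each route crosses exactly one rung. There are $k$ straight routes and $k+1$ slanted routes.

Let $\Delta=1$, take $k\ge1$ with $(k+1)^2\eta\le1$, and fix $\theta\in(1-\eta,1)$. Bernoulli's inequality gives $\theta^{k+1}>k/(k+1)$.

One of the two families of routes is the *target*. In the clean equilibrium, users split evenly over the target routes. Let $x$ be the amount on each.

The target rungs are pools $G_{x,R}$ with spot rate $\theta/(1-\eta)$. They are attacked with factor $1-\eta$, so their net rate when empty is $\theta$. The other rungs exchange one for one. The side pools have the form $G_{x,R}$, with $R$ chosen below. Condition (2) with $h\equiv1$ shows that $W=1$.

**Attacks can help.** Let the straight routes be the target, so that $x=1/k$. Under attack, put $1/(k+1)$ on each slanted route, and set $h_{U_i}=h_{V_{i+1}}=\theta^{-i}$. The rungs satisfy (2).

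A side pool $(u,v)$ must map $h_u/(k+1)$ to $h_v/(k+1)$. Since $h_u<h_v\le\theta^{-k}<(k+1)/k$, the required output lies strictly between the input and $x$. A suitable $R$ therefore exists, and $\omega=\theta^{-k}$.

**Attacks can hurt.** Let the slanted routes be the target, so that $x=1/(k+1)$. Under attack, put $1/k$ on each straight route, and set $h_{U_i}=\theta^i$ and $h_{V_i}=\theta^i$. The rungs again satisfy (2).

A side pool must now map $h_u/k$ to $h_v/k$. This is possible because $h_u>h_v\ge\theta^{k+1}>k/(k+1)$. We obtain $\omega=\theta^{k+1}$.

**Numerical example.** Take $\eta=0.5\%$ and $k=13$, so that there are 28 tokens. As $\theta\downarrow1-\eta$, the gain tends to $6.7\%$ and the loss to $6.8\%$.

**Discussion.** In both cases no user is sandwiched at equilibrium, and $m=0$. The whole effect comes from users avoiding the attacker. Each rung contributes a factor $\theta^{\pm1}$, so one might expect longer ladders to give an unbounded effect, as they do in traffic networks. The obstruction is that a pool cannot pay out less when it is given more. We now show that this is the only obstruction.

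### 3.2 The Square-Root Law

Informally, we prove:

> *A slippage limit $\eta$ controls the square of the change in the users' output, whatever the size of the network and the curvature of its pools.*

**Theorem 1.** Consider one token pair, on a network with no arbitrage cycle.

(a) For $\eta\in[0,1)$, every outcome of an $\eta$-attack satisfies
$$\omega+m-1\le\ln\frac{\omega}{1-\eta}.\tag{3}$$
Equality holds only at $(\omega,m)=(1-\eta,\eta)$.

(b) For $\eta\in(0,1)$, let $\omega>0$ and $m\ge0$ satisfy (3) strictly. Then $(\omega,m)$ is an outcome of a pool-level $\eta$-attack on an acyclic network of constant product and constant sum pools. Only constant product pools are attacked.

The point $(1-\eta,\eta)$ is the outcome on a single pool, so the theorem describes the set of outcomes completely. In particular, for $\eta>0$ the possible values of $\omega$ form exactly the interval $(1-\delta_-,\,1+\delta_+)$.

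Part (a) rests on an inequality for one pool.

**Lemma 1.** Let $G$ be a forward exchange function with rate $r$, and let $x\ge0$. Suppose that $r(x)\le1$, with equality if $x>0$. Then, for every $y\ge0$ at which $r$ is finite,
$$G(y)-y\le x\ln r(y).$$
If $x>0$, equality holds only when $r(y)=1$.

*Proof.* Write $\rho=r(y)$. If $x=0$, then $\rho\le1$ and the left side is nonpositive.

Let $x>0$, so that $G(x)=x$. If $y\le x$, then $G(y)\le x$ and $\rho\ge1$. If $y\ge x$, then $G(y)\ge x$ and $\rho\le1$. In both cases,
$$G(y)-y=G(y)(1-1/\rho)\le x(1-1/\rho)\le x\ln\rho .$$
The last step is strict unless $\rho=1$. ∎

*Proof of Theorem 1(a).* Let the clean equilibrium have splitting $\bar\alpha$ and inputs $x_e$. Since there is no arbitrage cycle, no walk has a better rate than the best simple path. Hence $\pi_B=1$, $\pi_A=W/\Delta$, and $r_e(x_e)\pi_v\le\pi_u$ for each pool $e=(u,v)$. A used route has rate $\pi_A$, so equality holds at each of its pools.

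Change units so that an amount $a$ of token $v$ is recorded as $\pi_va/W$. Then $\Delta=W=1$ and $r_e(x_e)\le1$, with equality whenever $x_e>0$. It follows that $x_e=\sum_{p\ni e}\bar\alpha_p$.

Now take an equilibrium under attack. Every route has net rate at most $\omega$, and hence quoted rate at most $\omega/(1-\eta)$. Using (1) with $P\equiv1$, and then Lemma 1, we get
$$\omega+m-1=\sum_e(z_e-y_e)\le\sum_ex_e\ln r_e(y_e)=\sum_p\bar\alpha_p\ln\prod_{e\in p}r_e(y_e)\le\ln\frac{\omega}{1-\eta}.$$
Equality forces $r_e(y_e)=1$ whenever $x_e>0$. All the terms above are then zero, so $\omega=1-\eta$ and $m=\eta$. ∎

Part (b) is proved in Appendices A and B.

**Note 1.** With $\eta=0$, inequality (3) forces $\omega=1$, so all clean equilibria have the same output. Applying this to the functions $\theta_eG_e$ shows the same for a fixed pool-level attack. The values of $\omega$ in the ladder and in part (b) therefore do not depend on which equilibrium is selected.

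**Note 2.** Inequality (3) can be written as
$$m+(\omega-1-\ln\omega)\le-\ln(1-\eta).$$
For small $\eta$ this reads $m+\frac12(\omega-1)^2\lesssim\eta$. The attackers' take and the change in output share one budget, so the extreme changes occur only when attackers earn almost nothing.

## 4 Routing MEV in Uniswap Networks

The routes of the ladder have very different spot rates, which arbitrageurs would tend to equalize. We next ask how much of the effect survives consistent prices.

A *Uniswap network* is one in which every pool has the form
$$G_e(y)=\frac{c_e\,y}{1+y/R_e},\qquad c_e>0,\quad R_e\in(0,\infty].$$
This covers constant product pools with or without fees, and constant sum pools as the case $R_e=\infty$. The network is *consistently priced* if units can be chosen so that every $c_e$ equals $1$. This is the state of fee-free pools once arbitrage among them has been exhausted.

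> *With consistent prices, attacks on Uniswap pools never help, and the worst-case loss is squared.*

**Theorem 2.** Let $\eta\in(0,1)$. For one token pair on a consistently priced Uniswap network, every outcome of an $\eta$-attack satisfies
$$1-\delta_-^2\le\omega\le1 .$$
The lower bound is approached by pool-level attacks on acyclic networks.

Since $\delta_-^2=2\eta+O(\eta^{3/2})$, the guarantee is linear in $\eta$, but it is twice the nominal one. The proof uses the following lemma, which is proved in Appendix C.

**Lemma 2.** Consider a Uniswap network with $c_e\equiv1$ and $\Delta=1$. Take any two executions, each with its own factors in $(0,1]$, and let their user outputs be $w$ and $w'$. Let $a$ be the largest quoted rate in the first. Then, for every $s\ge0$,
$$w+(1+s)^2w'\le2e^sa .$$

*Proof of the bounds in Theorem 2.* Rescale so that $c_e\equiv1$ and $\Delta=1$. Take the clean equilibrium as the first execution, so that $w=a=W$, and let $s=0$. This gives $w'\le W$ for every execution. In particular, $\omega\le1$.

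Next, take the equilibrium under attack as the first execution, so that $a\le W^{\rm sand}/(1-\eta)$. Take the clean equilibrium as the second, and let $s=\delta_-$. Since $e^s/(1-\eta)=1/(1-s)$,
$$(1+s)^2W\le\Big(\frac2{1-s}-1\Big)W^{\rm sand}=\frac{1+s}{1-s}\,W^{\rm sand}.$$
Hence $\omega\ge1-s^2$. ∎

Sharpness is proved in Appendix D. The lemma also handles fees and small mispricings.

**Proposition 1.** Consider one token pair on a Uniswap network with no arbitrage cycle. Suppose that the spot rates of any two routes differ by a factor of at most $K$. Then every outcome of an $\eta$-attack satisfies
$$\frac{1-\eta}{2K-1+\eta}\le\omega\le2K-1 .$$

*Proof.* Choose units in which $\Delta=1$ and the best spot rate from each token to $B$ is $1$. Then $c_e\le1$, and $\prod_{e\in p}c_e\ge1/K$ for every route.

Both equilibria are executions on the network with $c_e\equiv1$, if we treat $c_e$ as an additional withholding factor. This raises quoted rates by a factor of at most $K$. Lemma 2 with $s=0$, applied in both orders, gives
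$$W+W^{\rm sand}\le2KW,\qquad W+W^{\rm sand}\le\frac{2K}{1-\eta}W^{\rm sand}.\qquad∎$$

On a Uniswap network, then, the gain from an inverse Braess's paradox is at most twice the spread $K-1$ that was already present.

**Note 3.** Neither hypothesis of Theorem 2 can be dropped. Theorem 1(b) uses only Uniswap networks. With other concave pools, the loss can approach $\delta_-$ even when every spot rate equals $1$ (Appendix B).

## 5 Topology and Several Token Pairs

**Series-parallel networks.** A network is *series-parallel* if it is built from single pools by series and parallel composition, with terminals $A$ and $B$. Such networks are known to behave well in traffic models [Mil06, KS17], and the same is true here.

**Proposition 2.** For one token pair on a series-parallel network, every outcome of an $\eta$-attack satisfies $\omega\ge1-\eta$.

The proof is in Appendix E. The ladder with $k=1$ is the four-token Braess graph, and it violates this bound for every $\eta\in(0,1/4]$ when $\theta$ is close to $1-\eta$.

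**Several pairs.** Suppose that group $k$ exchanges $\Delta_k$ units of $A_k$ for $B_k$, and that the groups share pools pro rata. At an equilibrium, each group uses only its best routes. Let $\omega_k$ be the ratio of the outputs of group $k$ with and without the attack.

**Proposition 3.** Let $\eta\in(0,1)$, and consider networks with no arbitrage cycle.

(a) If all groups have the same output token, let $\omega$ be the mean of the $\omega_k$ weighted by clean output. If all have the same input token, weight by $\Delta_k$ instead. In either case (3) holds, with $m$ the attackers' take relative to the total clean output, both valued at clean prices.

(b) For two groups with four distinct terminal tokens, there are acyclic Uniswap networks and pool-level $\eta$-attacks for which both $\omega_k$ are arbitrarily small. There are others for which both are arbitrarily large. In these examples the equilibria are unique.

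The proof is in Appendix F. The distinction is whether a single price vector describes the clean equilibrium for all users.

## 6 Conclusion and Future Work

We determined how far sandwich attacks can move the equilibrium output for one token pair on a CFMM network with no arbitrage cycle. The slippage limit bounds the change by $\sqrt{2\eta}+O(\eta)$, and this is exact in both directions. On consistently priced Uniswap networks there is no gain, and the worst-case loss is about $2\eta$. In the ladder, users lose far more than their limit while attackers earn nothing. Measurements of attacker profit alone can therefore miss the main cost of attacks.

These are worst-case results. The extremal networks are large, and the attacks on them fall unevenly across routes. The model has infinitesimal users, and it ignores gas costs and the attackers' capital.

We do not know the exact constants for a fixed bound on the number of hops. We also do not know whether consistent prices restore a bound for several unrelated pairs on Uniswap networks.

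## Appendix A. The Grid Network

We construct one set of pools that can be traversed in two different sequences of stages.

Partition an interval into consecutive half-open intervals in two ways, as $I_1,\dots,I_n$ and as $J_1,\dots,J_N$. Assume one of the following:

- $|I_i|\ge|J_j|$ for all $i,j$, in which case set $\sigma=1$;
- $|I_i|\le|J_j|$ for all $i,j$, in which case set $\sigma=-1$.

Write $\ell_{ij}=|I_i\cap J_j|$. The *grid* has tokens $(i,j)$ for $0\le i\le n$ and $0\le j\le N$, with $A=(0,0)$ and $B=(n,N)$. Its edges are:

- a *cell* $(i-1,j-1)\to(i,j)$ whenever $\ell_{ij}>0$;
- *$I$-links* $(i,j)\to(i,j+\sigma)$;
- *$J$-links* $(i,j)\to(i-\sigma,j)$.

A link is present whenever both of its ends are tokens. As always, we discard edges that lie on no route.

**Lemma 3.** The grid is acyclic, and every route contains exactly $\sigma(N-n)$ links. There are two splittings of one unit:

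- the *$I$-flow*, which puts $\ell_{ij}/|I_i|$ on each cell and uses no $J$-link;
- the *$J$-flow*, which puts $\ell_{ij}/|J_j|$ on each cell and uses no $I$-link.

*Proof.* Each link raises $\sigma(j-i)$ by one. Each cell preserves this quantity and raises $j$. This proves the first sentence.

Exchanging the two partitions reverses $\sigma$, so we may assume that $\sigma=1$. Let $t$ be uniform on $(0,1)$. We define two random routes and take their distributions as the splittings.

Let $\xi_i$ be the point at relative position $t$ in $I_i$, and let $J_{j(i)}$ contain it. The gap $\xi_{i+1}-\xi_i=(1-t)|I_i|+t|I_{i+1}|$ is at least every $|J_j|$. Hence $j(i+1)\ge j(i)+1$.

The cell $(i,j(i))$ ends at the token $(i,j(i))$, and the next cell starts at $(i,j(i+1)-1)$. These tokens coincide or are joined by $I$-links. We can likewise join $A$ to the first cell, and the last cell to $B$. The resulting route contains cell $(i,j)$ with probability $\ell_{ij}/|I_i|$.

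Similarly, let $\zeta_j$ be the point at relative position $t$ in $J_j$, and let $I_{i(j)}$ contain it. The gap $\zeta_{j+1}-\zeta_j$ is at most every $|I_i|$, so $i(j+1)\le i(j)+1$. Also $i(1)=1$ and $i(N)=n$, because $J_1\subseteq I_1$ and $J_N\subseteq I_n$.

The token $(i(j),j)$ therefore equals $(i(j+1)-1,j)$ or is joined to it by a $J$-link. The cells $(i(j),j)$ thus lie on a route, which contains cell $(i,j)$ with probability $\ell_{ij}/|J_j|$. ∎

**Parameters.** Fix $\gamma>0$ with $\gamma\ne1$. For large $N$, set
$$q=\gamma^{1/N},\qquad S=\sum_{j=1}^Nq^j,\qquad n=\begin{cases}\lceil S\rceil-1,&\gamma<1,\\ \lfloor S\rfloor+1,&\gamma>1,\end{cases}\qquad\lambda=\frac Sn .$$
Partition $(0,n]$ with $|I_i|=1$ and $|J_j|=q^j/\lambda$.

If $\gamma<1$, then $q<1<\lambda$ and $\sigma=1$. If $\gamma>1$, then $\lambda<1<q$ and $\sigma=-1$. In both cases $q^\sigma<1$.

As $N\to\infty$, we have $q\to1$, $\lambda\to1$ and $S(q-1)=q(\gamma-1)\to\gamma-1$. Hence $n\ln q\to\gamma-1$, and
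$$(q^\sigma)^{\sigma(N-n)}=q^{N-n}\longrightarrow\gamma e^{1-\gamma}.\tag{4}$$

Under attack we will use the $J$-flow with $h_{(i,j)}=q^j$. The input to cell $(i,j)$ is then $q^{j-1}\ell_{ij}/|J_j|=\ell_{ij}\lambda/q$. Condition (2) amounts to three requirements:

1. Each cell, which is not attacked, maps $\ell_{ij}\lambda/q$ to $\ell_{ij}\lambda$.
2. Each $I$-link has net rate $q^\sigma$ when empty.
3. Each $J$-link has net rate $1$.

When these hold, the $J$-flow is an equilibrium with output $q^N=\gamma$.

## Appendix B. Proof of Theorem 1(b)

**The case $m=0$, $\omega\ne1$.** Put $\gamma=\omega$. The strict form of (3) says that $\gamma e^{1-\gamma}>1-\eta$. By (4), we can fix $N$ with $q^{N-n}>1-\eta$. We assign pools to the grid as follows.

- Cell $(i,j)$ is a pool $G_{\ell_{ij},R}$ that meets requirement 1. Such an $R$ exists because $\lambda$ lies strictly between $1$ and $\lambda/q$.
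- An $I$-link that carries $x_e\le1$ in the $I$-flow is the pool $G_{x_e,D}$. It is attacked with factor $\theta_e=q^\sigma/(1+x_e/D)$, which meets requirement 2.
- A $J$-link exchanges one for one and is not attacked.

By Lemma 3, the product of the factors along a route is at least $q^{N-n}(1+1/D)^{-|N-n|}$. This exceeds $1-\eta$ for large $D$, so we have an $\eta$-attack.

Without the attack, the $I$-flow satisfies (2) with $h\equiv1$, so $W=1$. Under the attack, the $J$-flow is an equilibrium with output $\gamma$. The attacked pools are then empty, so $m=0$.

**The general case.** Let $C=\omega+m$ and $\theta=\omega/C\le1$. The strict form of (3) becomes
$$Ce^{1-C}>(1-\eta)/\theta .$$
If $C=1$, then $\theta>1-\eta$, and a single pool attacked with factor $\theta$ gives the outcome.

Otherwise, for large $D'$, let $\gamma$ solve $G_{1,D'}(\gamma)=C$. Then $\gamma\ne1$, and $\gamma\to C$ as $D'\to\infty$. Fix $D'$ so that $\gamma e^{1-\gamma}>(1-\eta)/\theta$.

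Build the network of the first case for this $\gamma$, with $(1-\eta)/\theta$ in place of $1-\eta$. Append the pool $G_{1,D'}$ in series, and attack it with factor $\theta$. Every route crosses the new pool, so both equilibria persist, and the combined attack is an $\eta$-attack.

The clean output is $G_{1,D'}(1)=1$. Under attack, users receive $\theta C=\omega$ and attackers keep $(1-\theta)C=m$. ∎

**Consistent prices (Note 3).** In the first case, take $\gamma<1$. Replace each $G_e(y)$ by the concave function $\min(y,G_e(y))$, and attack the $I$-links with factor $q$. Every spot rate is now $1$. The inputs to each cell are at least $\ell_{ij}$ in both equilibria, so both still satisfy (2). Thus every $\omega\in(1-\delta_-,1)$ occurs with all spot rates equal to $1$.

## Appendix C. Proof of Lemma 2

We bound the second execution by weak duality, with one arbitrage problem per pool as in [DRCA23]. The dual prices are built from the first execution.

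Let $y_e$, $z_e$ and $\rho_e=r_e(y_e)$ refer to the first execution. Let $\beta_v$ be $e^s$ times its best quoted rate from $v$ to $B$. All rates are at most $1$, so
$$\beta_B=e^s,\qquad\beta_A=e^sa,\qquad\rho_e\beta_v\le\beta_u\quad\text{for }e=(u,v).$$
Define the nondecreasing functions
$$F(\beta)=\begin{cases}\beta,&\beta\le1,\\1+\ln\beta,&\beta\ge1,\end{cases}\qquad\psi(\beta)=\begin{cases}\beta(2-\beta),&\beta\le1,\\1,&\beta\ge1.\end{cases}$$
They satisfy
$$\big(\psi(\beta)/\beta\big)'=-F'(\beta)^2,\qquad F(\beta)^2+\psi(\beta)\le2\beta .$$
The second relation is an equality for $\beta\le1$. For $\beta=e^t\ge1$, it follows from $e^t\ge1+t+t^2/2$.

**One pool.** We claim that, for each pool $e=(u,v)$ and every $y'\ge0$,
$$F(\beta_v)^2G_e(y')-F(\beta_u)^2y'\le\psi(\beta_u)y_e-\psi(\beta_v)z_e .\tag{5}$$
If $\beta_v\le\beta_u$, the left side is nonpositive and the right side is nonnegative, because $G_e(y)\le y$.

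Suppose that $\beta_v>\beta_u$. Then $\rho_e\le\beta_u/\beta_v<1$, so $R_e$ is finite. A constant product pool with $c_e=1$ has $z_e=R_e(1-\rho_e)$. Therefore
$$R_e(\beta_v-\beta_u)\le z_e\beta_v\le y_e\beta_u .$$
The maximum over $y'$ of the left side of (5) is $R_e\big(F(\beta_v)-F(\beta_u)\big)^2$. By the Cauchy–Schwarz inequality, this is at most
$$R_e(\beta_v-\beta_u)\int_{\beta_u}^{\beta_v}F'(\beta)^2\,d\beta\le z_e\beta_v\Big(\frac{\psi(\beta_u)}{\beta_u}-\frac{\psi(\beta_v)}{\beta_v}\Big)\le\psi(\beta_u)y_e-\psi(\beta_v)z_e .$$
This proves (5).

**Summing over pools.** Sum (5), taking $y'$ to be the input of the second execution. Apply (1) to the second execution with prices $F(\beta_v)^2$, and to the first with prices $\psi(\beta_v)$. The withheld tokens have nonnegative value, and we have $F(\beta_B)=1+s$ and $\psi(\beta_B)=1$. Hence
$$(1+s)^2w'-F(\beta_A)^2\le\psi(\beta_A)-w .$$
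The lemma follows from $F(\beta_A)^2+\psi(\beta_A)\le2\beta_A=2e^sa$. ∎

## Appendix D. Sharpness of Theorem 2

Fix $\gamma\in(1-\delta_-,1)$, so that $\gamma e^{1-\gamma}>1-\eta$. Take the grid of Appendix A, with $N$ large enough that $q^{N-n}>1-\eta$. Let $\Lambda=\lambda/(1-q)$, and use the following pools, all with $c_e=1$.

- Cell $(i,j)$ has $R_e=\Lambda\ell_{ij}$.
- An $I$-link has $R_e=D$ and is attacked with factor $q$.
- A $J$-link has $R_e=\infty$.

This is an $\eta$-attack on a consistently priced network. At input $\ell_{ij}\lambda/q$, a cell has $y/R_e=(1-q)/q$, so its rate is $q$. The three requirements of Appendix A therefore hold, and $W^{\rm sand}=\gamma$.

A clean equilibrium exists because the grid is acyclic. By Lemma 2 with $s=0$, its output $W$ is at least the output of the $I$-flow without attacks. As $D\to\infty$, the latter converges to its value when the $I$-links exchange one for one.

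In that limit, the $I$-flow passes through $n$ stages. Stage $i$ divides its input among the cells $(i,j)$ in proportion to their depths $R_e$, which sum to $\Lambda$. It therefore acts as a single pool of depth $\Lambda$, and it adds $1/\Lambda$ to the reciprocal of the amount held. The output is $(1+n/\Lambda)^{-1}$, so
$$\limsup_{D\to\infty}\omega\le\gamma\,(1+n/\Lambda).$$

As $N\to\infty$, we have $n/\Lambda=S(1-q)/\lambda^2\to1-\gamma$. The bound thus tends to $\gamma(2-\gamma)=1-(1-\gamma)^2$. Letting $\gamma\downarrow1-\delta_-$ completes the proof. ∎

## Appendix E. Proof of Proposition 2

Use the units from the proof of Theorem 1(a). Let $H$ be a component of the series-parallel decomposition with clean input $x>0$. Its clean output is also $x$. Let $y\ge0$ be its input under attack, and let $a_H$ be the best quoted rate across it. We show by induction that
$$a_H\ge\min(1,x/y),$$
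where $x/0=\infty$.

For a single pool, the rate is at least $1$ if $y\le x$. If $y>x$, it is $G(y)/y\ge x/y$.

For a parallel composition, some branch has $x_i>0$ and $y_i/x_i\le y/x$. Apply the hypothesis to that branch.

For a series composition of $H_1$ and $H_2$, the input $y'$ to $H_2$ is at most $a_{H_1}y$. Therefore
$$a_H=a_{H_1}a_{H_2}\ge a_{H_1}\min(1,x/y')\ge\min(a_{H_1},x/y)\ge\min(1,x/y).$$

The whole network has $x=y=1$, so some route has quoted rate at least $1$. Its net rate is at least $1-\eta$, and hence $\omega\ge1-\eta$. ∎

## Appendix F. Proof of Proposition 3

**Part (a).** With a common output token, define the clean prices $\pi_v$ as in §2. With a common input token, let $1/\pi_v$ be the best clean rate from that token to $v$. In both cases $r_e(x_e)\pi_v\le\pi_u$, with equality on used pools.

Measure tokens by their value at these prices, and normalize the total input to $1$. In the clean equilibrium, group $k$ then supplies and receives the same value $w_k$. These are the weights in the statement.

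Under attack, every route of group $k$ has quoted rate at most $\omega_k/(1-\eta)$. Identity (1), summed over the groups, and Lemma 1 give
$$\sum_kw_k\omega_k+m-1\le\sum_ex_e\ln r_e(y_e)\le\sum_kw_k\ln\frac{\omega_k}{1-\eta}.$$
Concavity of the logarithm now gives (3).

**Part (b).** Let $K>1$, and let each of the groups $k=1,2$ trade one unit. Write $k'=3-k$. There are two shared pools $X_k\to Y_k$, each with $G(y)=y/(1+y)$. Group $k$ has two routes:

- the *heavy* route $A_k\to X_k\to Y_k\to B_k$, whose first and last pools have constant rates $K$ and $1$;
- the *light* route $A_k\to X_{k'}\to Y_{k'}\to B_k$, whose first and last pools have constant rates $1$ and $K$.

Choose one type of route as the target, the same for both groups. On each target route, replace the last pool, of rate $c$, by a constant product pool whose rate on $[0,1]$ lies in $(c,\,c/(1-\eta))$. Its input is always below $1$. Attack it with factor $1-\eta$.

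Call the product of the net rates of a route's first and last pools its *multiplier*. The target routes have the strictly larger multiplier without the attack, and the strictly smaller one with it.

We claim that all users take the route with the larger multiplier. Let $a_k$ be the amount that group $k$ sends on its heavy route. Shared pool $k$ receives $y_k=Ka_k+1-a_{k'}$, so
$$y_k-y_{k'}=(K+1)(a_k-a_{k'}).$$

Suppose that the light routes have the larger multiplier and that $a_k>0$. Equilibrium requires $y_k<y_{k'}$, so $a_{k'}>a_k>0$. The same argument for group $k'$ gives $a_k>a_{k'}$, a contradiction.

Suppose instead that the heavy routes have the larger multiplier and that $a_k<1$. Equilibrium requires $y_{k'}<y_k$, so $a_{k'}<a_k<1$. The argument for group $k'$ again gives a contradiction.

In each case the remaining splitting has $y_1=y_2$, and it is an equilibrium. This proves the claim and uniqueness.

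If the light routes are the target, each group receives more than $K/2$ without the attack, and $K/(1+K)<1$ with it. Hence $\omega_k<2/K$.

If the heavy routes are the target, each group receives less than $1/(1-\eta)$ without the attack, and $K/2$ with it. Hence $\omega_k>(1-\eta)K/2$.

Letting $K\to\infty$ completes the proof. ∎
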